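\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand*{\QEDbox}{\hfill\ensuremath{\blacksquare}}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\SDP}{\mathrm{SDP}}

\begin{document}
\title{An Elementary Proof of Exactness for Decoupled Atomic Norm Minimization under Frequency Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Zhang, Wang and Tian on decoupled atomic norm minimization (D-ANM). The theorem concerns an $N\times M$ mixture of 2-D sinusoids whose frequencies are separated, in wrap-around distance, by at least $1/\lfloor (N-1)/4\rfloor$ along the first dimension or by at least $1/\lfloor (M-1)/4\rfloor$ along the second. It states that the atomic norm of such a mixture is the value of a semidefinite program with two one-level Toeplitz blocks. The existing proof rests on a bivariate and a vector-valued dual polynomial, both validated by numerical estimates of a kernel and its derivatives. We show that one scalar dual polynomial suffices, and we construct it in closed form from a least-squares fit. It is bounded at all frequencies at once by the convexity of the square, and the only estimate needed is one row sum, evaluated by $\sum_{i\geq1} i^{-2}=\pi^2/6$. The proof keeps the original separation condition, needs no further bound on the number of sources, and does not require a large array. Its equality case shows that the program has a unique minimizer, built from the true frequencies.
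\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{tomic} norm minimization (ANM) recovers the frequencies of a few superimposed sinusoids without placing them on a grid \cite{candes,tang}. For $N\times M$ two-dimensional (2-D) data, vectorization leads to a semidefinite program (SDP) with a constraint of size $NM+1$ \cite{chi}. Zhang, Wang and Tian \cite{zwt,icassp} introduced a decoupled SDP whose constraint has size only $N+M$. Their main theorem \cite[Theorem IV.2]{zwt} states that this smaller program still returns the atomic norm, provided that there are at most $\min\{N,M\}$ sources and that they are sufficiently separated along one dimension.

The difficulty in results of this kind lies in the dual polynomial, which must take prescribed unimodular values at the true frequencies and have modulus below one elsewhere. Cand\`es and Fernandez-Granda \cite{candes} obtained it by interpolating with the squared Fej\'er kernel and its derivative. Their scheme was adapted to vector-valued data in \cite{yang}, used for 2-D data in \cite{chi}, and sharpened in \cite{fg}, and it still underlies recent work on decoupled programs \cite{chen}. It calls for numerical bounds on several derivatives of the kernel, with separate arguments near to and far from the true frequencies. Cosse \cite{cosse} studied an explicit sum-of-squares validation of a kernel interpolant, under a separation that grows with the number of sources and a numerically supported spectral hypothesis.

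Our aim is to prove the D-ANM theorem from first principles, without this machinery. We first observe that a single column of the data matrix already gives the required lower bound on the SDP, so that only a scalar 1-D dual polynomial is needed. We then construct this polynomial in a new way, which is the main contribution. The construction involves no derivatives and no division of the frequency axis into regions. Apart from linear algebra, the entire proof uses only Euler's identities
\begin{equation}
\label{eq:euler}
\frac{\pi^2}{\sin^2\pi t}=\sum_{i\in\mathbb{Z}}\frac{1}{(t+i)^2}\quad(t\notin\mathbb{Z}),
\qquad \sum_{i\geq 1}\frac{1}{i^2}=\frac{\pi^2}{6}.
\end{equation}

Section \ref{sec:model} sets up the problem, and Section \ref{sec:prior} reviews the existing proof and the classical ideas that we borrow. The results are stated in Section \ref{sec:res} and discussed in Section \ref{sec:dis}. Section \ref{sec:con} concludes, and the appendices contain the complete proofs.

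\section{Signal Model and Problem Statement}
\label{sec:model}

We follow the notation of \cite{zwt}. Frequencies lie in $\mathbb{T}=\mathbb{R}/\mathbb{Z}$, $j$ is the imaginary unit, $\sign(s)=s/|s|$, $\mb{e}_l$ is the $l$-th standard basis vector, and $(\cdot)^\dagger$ is the pseudo-inverse. Let
\begin{displaymath}
\mb{a}_N(f)=\big(1,e^{j2\pi f},\dots,e^{j2\pi(N-1)f}\big)^{\mathrm{T}}.
\end{displaymath}
Any $N$ or fewer of these Vandermonde vectors with distinct frequencies are linearly independent. The atom set $\mathcal{A}_M$ consists of the matrices $\mb{A}(\mb{f})=\mb{a}_N(f_x)\mb{a}_M^\Hm(f_y)$ with $\mb{f}=(f_x,f_y)\in\mathbb{T}^2$. The signal is a mixture of $L\geq1$ atoms,
\begin{equation}
\label{eq:model}
\mb{X}=\sum_{l=1}^L s_l\mb{A}(\mb{f}_l),\qquad s_l\in\mathbb{C}\setminus\{0\},
\end{equation}
and its atomic norm is
\begin{equation}
\label{eq:an}
\|\mb{X}\|_{\mathcal{A}_M}=\inf\Big\{\sum_k|\alpha_k|\ \Big|\ \mb{X}=\sum_k\alpha_k\mb{A}(\boldsymbol{\phi}_k)\Big\}.
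\end{equation}
The decoupled SDP is
\begin{equation}
\label{eq:sdp}
\begin{split}
\SDP(\mb{X})=\min_{\mb{T}_x,\mb{T}_y}\ &\frac{\mathrm{trace}(\mb{T}_x)+\mathrm{trace}(\mb{T}_y)}{2\sqrt{NM}}\\
\mathrm{s.t.}\ &\begin{pmatrix}\mb{T}_y&\mb{X}^\Hm\\ \mb{X}&\mb{T}_x\end{pmatrix}\succeq\mb{0},
\end{split}
\end{equation}
where $\mb{T}_x\in\mathbb{C}^{N\times N}$ and $\mb{T}_y\in\mathbb{C}^{M\times M}$ are Hermitian Toeplitz matrices, written $\mb{T}(\mb{u}_x)$ and $\mb{T}(\mb{u}_y)$ in \cite{zwt}.

Let $\Delta_{\min,x}$ be the smallest wrap-around distance\footnote{The distance is written $|f_{x,k}-f_{x,l}|$ in \cite{zwt}. Since $0$ and $1$ are the same frequency, it is understood on the circle. This is explicit in the conference version \cite{icassp} and in the result of \cite{yang} on which \cite{zwt} relies.} between $f_{x,k}$ and $f_{x,l}$ over $k\neq l$, and define $\Delta_{\min,y}$ likewise. The separation condition of \cite{zwt} is
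\begin{equation}
\label{eq:sep}
\Delta_{\min,x}\geq\frac{1}{\lfloor\frac{N-1}{4}\rfloor}
\quad\mbox{or}\quad
\Delta_{\min,y}\geq\frac{1}{\lfloor\frac{M-1}{4}\rfloor}.
\end{equation}
The first alternative presupposes $N\geq5$, and the second $M\geq5$, so that the denominator is nonzero. The problem is to show that (\ref{eq:an}) and (\ref{eq:sdp}) agree under (\ref{eq:sep}).

\section{Existing Approaches}
\label{sec:prior}

\subsection{Kernel-Based Proof}

The inequality $\SDP(\mb{X})\leq\|\mb{X}\|_{\mathcal{A}_M}$ is immediate, and we keep its proof from \cite{zwt}, which follows \cite{tang}. For the converse, \cite{zwt} drops the Toeplitz constraint on one block and combines three results:
\begin{enumerate}
\item The relaxed SDP computes an atomic norm for multiple measurement vectors (MMV) \cite[Theorem 3]{yang}.
\item This MMV norm is attained by (\ref{eq:model}), owing to a vector-valued dual polynomial \cite[Theorem 4]{yang}.
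\item The 2-D norm is also attained by (\ref{eq:model}), owing to the bivariate dual polynomial of \cite{chi}.
\end{enumerate}
The last two depend on the kernel estimates of \cite{candes}. We use none of these results, nor the scalar theorem of \cite{candes}.

\subsection{Related Classical Ideas}

Our construction has three precedents. First, the squared norm of the projection of a steering vector onto the signal subspace is the function behind MUSIC \cite{schmidt}, and polynomials of this type certify positive amplitudes \cite{kunis}. Second, writing the off-diagonal part of a Vandermonde Gram matrix as a difference of two unitarily equivalent matrices is a device from the large sieve \cite{mv}. So is the use of trapezoidal weights together with a bound on a sum of squared cosecants \cite{bombieri}. Third, interpolation polynomials whose squares sum to at most one were studied, for special nodes, by Fej\'er \cite{fejer}.

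The step that joins these ideas is the averaging formula (\ref{eq:q}) with its bound (\ref{eq:key}). To our knowledge, this step is new.

\section{Closed-Form Dual Polynomial and Decoupled SDP}
\label{sec:res}

The argument has three steps:
\begin{enumerate}
\item A scalar dual polynomial is constructed for separated 1-D frequencies.
\item It is applied to the first column of $\mb{X}$ to evaluate the SDP.
\item The minimizer is read off from the case of equality.
\end{enumerate}

\subsection{Construction of Dual Polynomial}

\begin{theorem}
\label{th:1}
Let $m\geq1$ and $N\geq4m+1$ be integers. Let $f_1,\dots,f_L\in\mathbb{T}$ have pairwise wrap-around distances at least $1/m$, and let $v_1,\dots,v_L\in\mathbb{C}$ have modulus one. Then there is $\mb{c}\in\mathbb{C}^N$ such that $Q(f)=\mb{c}^\Hm\mb{a}_N(f)$ satisfies
\begin{equation}
\label{eq:cert}
\begin{aligned}
Q(f_l)&=v_l, && l=1,\dots,L,\\
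|Q(f)|&<1, && f\notin\{f_1,\dots,f_L\}.
\end{aligned}
\end{equation}
\end{theorem}

For $m\geq64$ this statement is due to \cite{candes}. Our proof, for all $m$, is in Appendix \ref{app:1}. The idea is to find a vector polynomial $\mb{q}(f)\in\mathbb{C}^L$ with $\mb{q}(f_l)=\mb{e}_l$ and $\|\mb{q}(f)\|\leq1$. Then $\sum_l v_l|q_l(f)|^2$ interpolates any signs and is automatically bounded by one. The least-squares coefficients of a unit steering vector on the $L$ true ones would serve as $\mb{q}$ if the latter were orthogonal. They are not, but averaging the coefficient vector with a modulated copy of itself, using matrix weights, compensates for this.

\subsection{Exactness of Decoupled SDP}

\begin{theorem}
\label{th:2}
If the signal (\ref{eq:model}) satisfies the separation condition (\ref{eq:sep}), then
\begin{equation}
\label{eq:main}
\SDP(\mb{X})=\|\mb{X}\|_{\mathcal{A}_M}=\sum_{l=1}^L|s_l|.
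\end{equation}
\end{theorem}

The first equality is \cite[Theorem IV.2]{zwt}, without its additional hypothesis $L\leq\min\{N,M\}$. The proof is in Appendix \ref{app:2}. It exploits the Toeplitz constraint that \cite{zwt} relaxes: the trace of $\mb{T}_y$ is determined by its first diagonal entry, so one column of $\mb{X}$ is enough.

\subsection{Frequency Identification}

\begin{corollary}
\label{co:1}
Under (\ref{eq:sep}), the unique minimizer of (\ref{eq:sdp}) is
\begin{equation}
\label{eq:opt}
\begin{split}
\mb{T}_x^\star&=\sqrt{M/N}\,\textstyle\sum_l|s_l|\,\mb{a}_N(f_{x,l})\mb{a}_N^\Hm(f_{x,l}),\\
\mb{T}_y^\star&=\sqrt{N/M}\,\textstyle\sum_l|s_l|\,\mb{a}_M(f_{y,l})\mb{a}_M^\Hm(f_{y,l}).
\end{split}
\end{equation}
If also $N,M\geq2$, then (\ref{eq:model}) is the only decomposition into distinct atoms with nonzero coefficients that attains (\ref{eq:an}).
\end{corollary}

The proof is in Appendix \ref{app:3}. When $L\leq\min\{N,M\}$, the ranks of the matrices in (\ref{eq:opt}) are the numbers of distinct frequencies along the two dimensions, as in \cite[Corollary IV.1]{zwt}.

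\section{Analysis}
\label{sec:dis}

\subsection{Comparison of Proofs}

Even in the scalar case, the kernel method \cite{candes} bounds a kernel and three of its derivatives, controls a $2L\times2L$ interpolation system, proves concavity near each source, and estimates the remaining region numerically. Here these steps are replaced by the row sum (\ref{eq:row}) and the convexity inequality (\ref{eq:key}). The MMV norm, the vector-valued and bivariate dual polynomials, and the duality argument of \cite{zwt} are replaced by the single chain (\ref{eq:chain}).

\subsection{Array Size}

Theorem 4 of \cite{yang} is stated for $N\geq257$, a restriction that is omitted where \cite{zwt} quotes it. The present proof works for every size at which (\ref{eq:sep}) is defined. It therefore also covers small arrays, such as the $16\times16$ array simulated in \cite{zwt}. For a single source, (\ref{eq:main}) holds for all $N,M\geq1$, since a constant $Q$ then suffices in Appendix \ref{app:2}.

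\subsection{Scope}

We do not improve the best known separation constant. For $N=2f_c+1$ with $f_c\geq10^3$, the computer-assisted construction of \cite{fg} allows a separation of $1.26/f_c$, whereas (\ref{eq:sep}) asks for about $2/f_c$. Also, our uniqueness statement assumes (\ref{eq:sep}). Uniqueness under the joint 2-D separation condition of \cite{chi}, restated as \cite[Theorem IV.1]{zwt}, and the result of \cite{zwt} on compressed measurements are neither used nor reproved.

\section{Conclusion}
\label{sec:con}

Under the separation condition (\ref{eq:sep}), the exactness of the decoupled SDP and the uniqueness of its minimizer follow from one scalar dual polynomial. This polynomial can be written in closed form from a least-squares fit, and its boundedness comes down to the fact that an orthogonal projection does not increase length.

\appendices

\section{Proof of Theorem \ref{th:1}}
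\label{app:1}

The separation implies $L\leq m$. Put $n=\lceil m/2\rceil$ and $r=m+1$, so that
\begin{equation}
\label{eq:nr}
2nr\geq m^2,\qquad 2n+r-2\leq2m.
\end{equation}
Using the Kronecker product, define the unit vector $\mb{b}(f)$ and the matrix $\mb{B}$ by
\begin{displaymath}
\mb{b}(f)=\frac{\mb{a}_n(f)\otimes\mb{a}_r(f)}{\sqrt{nr}},\qquad
\mb{B}=\big(\mb{b}(f_1),\dots,\mb{b}(f_L)\big).
\end{displaymath}

\subsection{Splitting of Gram Matrix}

The matrix $\mb{B}^\Hm\mb{B}$ has unit diagonal. For $k\neq l$, put $\zeta=e^{j2\pi(f_l-f_k)}$. Summing two geometric series gives
\begin{equation}
\label{eq:E}
[\mb{B}^\Hm\mb{B}]_{kl}=(1-\zeta^n)E_{kl},\qquad
E_{kl}:=\frac{1-\zeta^r}{nr(1-\zeta)^2}.
\end{equation}
With $E_{ll}:=0$, this defines a Hermitian matrix $\mb{E}$. By (\ref{eq:nr}), $|E_{kl}|\leq1/(m^2\sin^2\pi(f_l-f_k))$. Fix real representatives of the frequencies. The numbers $f_l+i$ with $1\leq l\leq L$ and $i\in\mathbb{Z}$ are at least $1/m$ apart, so (\ref{eq:euler}) gives, for every $k$,
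\begin{equation}
\label{eq:row}
\begin{split}
\sum_{l\neq k}|E_{kl}|&\leq\frac{1}{\pi^2m^2}\sum_{l\neq k}\sum_{i\in\mathbb{Z}}\frac{1}{(f_l+i-f_k)^2}\\
&\leq\frac{2}{\pi^2m^2}\sum_{i\geq1}\frac{1}{(i/m)^2}=\frac13.
\end{split}
\end{equation}
By Gershgorin's theorem, the eigenvalues of $\mb{P}:=\frac12\mb{I}+\mb{E}$ lie in $[\frac16,\frac56]$.

Now introduce the unitary matrix
\begin{displaymath}
\mb{U}(f)=\mathrm{diag}\big(e^{j2\pi n(f_1-f)},\dots,e^{j2\pi n(f_L-f)}\big).
\end{displaymath}
For every $f$, the $(k,l)$ entry of $\mb{U}^\Hm\mb{E}\mb{U}$ is $\zeta^nE_{kl}$. Hence (\ref{eq:E}) says that $\mb{B}^\Hm\mb{B}=\mb{I}+\mb{E}-\mb{U}^\Hm\mb{E}\mb{U}$, that is,
\begin{equation}
\label{eq:split}
\mb{B}^\Hm\mb{B}=\mb{P}+\mb{U}^\Hm(f)(\mb{I}-\mb{P})\mb{U}(f).
\end{equation}
In particular, $\mb{B}^\Hm\mb{B}$ is positive definite.

\subsection{Averaging}

Let $\mb{g}(f)=\mb{B}^\dagger\mb{b}(f)$, so that $\mb{B}\mb{g}(f)$ is the orthogonal projection of $\mb{b}(f)$ onto the range of $\mb{B}$. Define
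\begin{equation}
\label{eq:q}
\mb{q}(f)=\mb{P}\mb{g}(f)+(\mb{I}-\mb{P})\mb{U}(f)\mb{g}(f).
\end{equation}
Since $\mb{g}(f_l)=\mb{e}_l$ and $\mb{U}(f_l)\mb{e}_l=\mb{e}_l$, we have $\mb{q}(f_l)=\mb{e}_l$.

For $p\in[0,1]$ and $\alpha,\beta\in\mathbb{C}$, convexity gives
\begin{displaymath}
|p\alpha+(1-p)\beta|^2\leq p|\alpha|^2+(1-p)|\beta|^2.
\end{displaymath}
Apply this to each coordinate of (\ref{eq:q}) in an orthonormal eigenbasis of $\mb{P}$, and then use (\ref{eq:split}). At every $f$,
\begin{equation}
\label{eq:key}
\begin{split}
\|\mb{q}\|^2&\leq\mb{g}^\Hm\mb{P}\mb{g}+(\mb{U}\mb{g})^\Hm(\mb{I}-\mb{P})(\mb{U}\mb{g})\\
&=\|\mb{B}\mb{g}\|^2\leq\|\mb{b}\|^2=1.
\end{split}
\end{equation}
The last inequality is strict if $f\notin\{f_1,\dots,f_L\}$. Indeed, the first $m+1$ entries of $\mb{b}(f)$ form a nonzero multiple of $\mb{a}_{m+1}(f)$. As $L+1\leq m+1$, Vandermonde independence shows that $\mb{b}(f)$ is then outside the range of $\mb{B}$.

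\subsection{Shifting}

The entries of $\mb{g}(f)$ are linear combinations of $e^{j2\pi kf}$ with integers $0\leq k\leq n+r-2$. Those of $\mb{q}(f)$ therefore involve only $-n\leq k\leq n+r-2$, and each $|q_l(f)|^2$ involves only $|k|\leq2n+r-2\leq2m$. Consequently
\begin{equation}
\label{eq:Q}
Q(f)=\sum_{l=1}^L v_l\,e^{j4\pi m(f-f_l)}\,|q_l(f)|^2
\end{equation}
involves only $0\leq k\leq4m\leq N-1$, so it has the form $\mb{c}^\Hm\mb{a}_N(f)$. Finally, $Q(f_l)=v_l$ and $|Q(f)|\leq\|\mb{q}(f)\|^2$, which proves (\ref{eq:cert}). \QEDbox

\section{Proof of Theorem \ref{th:2}}
\label{app:2}

Write $S=\sum_l|s_l|$. By definition $\|\mb{X}\|_{\mathcal{A}_M}\leq S$, so it suffices to prove \emph{i)} $\SDP(\mb{X})\leq\|\mb{X}\|_{\mathcal{A}_M}$ and \emph{ii)} $\SDP(\mb{X})\geq S$.

\subsection{Upper Bound i)}

Given any decomposition $\mb{X}=\sum_k\alpha_k\mb{A}(\boldsymbol{\phi}_k)$ with $\alpha_k\neq0$, put, as in \cite{zwt},
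\begin{displaymath}
\mb{w}_k=\begin{pmatrix}\sqrt{N}\,\mb{a}_M(\phi_{y,k})\\ \sign(\alpha_k)\sqrt{M}\,\mb{a}_N(\phi_{x,k})\end{pmatrix}.
\end{displaymath}
The matrix $(NM)^{-1/2}\sum_k|\alpha_k|\mb{w}_k\mb{w}_k^\Hm$ is positive semidefinite, its diagonal blocks are Toeplitz, and its lower left block is $\mb{X}$. It is thus feasible for (\ref{eq:sdp}). Since $\|\mb{w}_k\|^2=2NM$, its objective value is $\sum_k|\alpha_k|$. Taking the infimum proves \emph{i)}.

\subsection{Lower Bound ii)}

We need the classical Vandermonde decomposition of Carath\'eodory and Fej\'er, and include its standard proof.

\begin{lemma}
\label{lm:v}
Every positive semidefinite Toeplitz matrix $\mb{T}\in\mathbb{C}^{N\times N}$ is a finite sum $\sum_k\sigma_k\mb{a}_N(\theta_k)\mb{a}_N^\Hm(\theta_k)$ with $\sigma_k>0$ and $\theta_k\in\mathbb{T}$.
\end{lemma}

Proof: Write $T_{il}=\mb{y}_i^\Hm\mb{y}_l$ with $\mb{y}_1,\dots,\mb{y}_N\in\mathbb{C}^N$. The lists $(\mb{y}_1,\dots,\mb{y}_{N-1})$ and $(\mb{y}_2,\dots,\mb{y}_N)$ have the same Gram matrix, so a unitary $\mb{W}$ maps the first to the second. Let $\mb{z}_k$ be an orthonormal eigenbasis of $\mb{W}$, with eigenvalues $e^{-j2\pi\theta_k}$. Then
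\begin{displaymath}
T_{il}=\mb{y}_1^\Hm\mb{W}^{l-i}\mb{y}_1=\sum_k|\mb{z}_k^\Hm\mb{y}_1|^2e^{j2\pi(i-l)\theta_k},
\end{displaymath}
and we discard the zero terms. \QEDbox

Replacing $\mb{X}$ by $\mb{X}^\Hm$ exchanges the two dimensions and preserves the three quantities in (\ref{eq:main}). We may therefore assume the first alternative in (\ref{eq:sep}). Take $\mb{c}$ and $Q$ from Theorem \ref{th:1}, with $m=\lfloor(N-1)/4\rfloor$, $f_l=f_{x,l}$ and $v_l=\overline{\sign(s_l)}$. The first column of $\mb{A}(\mb{f})$ is $\mb{a}_N(f_x)$, so
\begin{equation}
\label{eq:pair}
\mb{c}^\Hm\mb{X}\mb{e}_1=\sum_l s_lQ(f_{x,l})=S.
\end{equation}

Let $(\mb{T}_x,\mb{T}_y)$ be feasible, with constant diagonal entries $t_x$ and $t_y$. Restricting the constraint in (\ref{eq:sdp}) to the two vectors $(\mb{e}_1;\mb{0})$ and $(\mb{0};\mb{c})$ gives
\begin{displaymath}
\begin{pmatrix}t_y&S\\ S&\mb{c}^\Hm\mb{T}_x\mb{c}\end{pmatrix}\succeq\mb{0}.
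\end{displaymath}
Decompose $\mb{T}_x$ by Lemma \ref{lm:v}, and note that $\sum_k\sigma_k=t_x$. Then
\begin{equation}
\label{eq:chain}
\begin{split}
S^2&\leq t_y\,\mb{c}^\Hm\mb{T}_x\mb{c}=t_y\sum_k\sigma_k|Q(\theta_k)|^2\\
&\leq t_xt_y\leq\left(\frac{Nt_x+Mt_y}{2\sqrt{NM}}\right)^2.
\end{split}
\end{equation}
The last expression is the square of the objective in (\ref{eq:sdp}), which proves \emph{ii)}. The minimum is attained by the feasible point that \emph{i)} builds from (\ref{eq:model}), namely (\ref{eq:opt}). \QEDbox

\section{Proof of Corollary \ref{co:1}}
\label{app:3}

We keep the setting of Appendix \ref{app:2}. The matrix $\mb{V}=(\mb{a}_N(f_{x,1}),\dots,\mb{a}_N(f_{x,L}))$ has full column rank because $L\leq m<N$. Hence the $l$-th row of $\mb{V}^\dagger\mb{X}$ is $s_l\mb{a}_M^\Hm(f_{y,l})$.

\subsection{Uniqueness of Minimizer}

At a minimizer, every step of (\ref{eq:chain}) is an equality. Thus $t_xt_y=S^2$ and $Nt_x=Mt_y$, which gives $t_x=\sqrt{M/N}\,S$. Moreover, by (\ref{eq:cert}), each $\theta_k$ is one of the $f_{x,l}$. Therefore $\mb{T}_x=\mb{V}\mb{D}\mb{V}^\Hm$ with $\mb{D}=\mathrm{diag}(d_1,\dots,d_L)$, $d_l\geq0$ and $\sum_ld_l=t_x$. A congruence by $\mathrm{diag}(\mb{I},\mb{V}^\dagger)$ in the constraint yields
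\begin{displaymath}
\begin{pmatrix}\mb{T}_y&(\mb{V}^\dagger\mb{X})^\Hm\\ \mb{V}^\dagger\mb{X}&\mb{D}\end{pmatrix}\succeq\mb{0}.
\end{displaymath}
No row of $\mb{V}^\dagger\mb{X}$ vanishes, so all $d_l>0$, and the Schur complement satisfies
\begin{displaymath}
\mb{R}:=\mb{T}_y-\sum_l\frac{|s_l|^2}{d_l}\mb{a}_M(f_{y,l})\mb{a}_M^\Hm(f_{y,l})\succeq\mb{0}.
\end{displaymath}
By the Cauchy--Schwarz inequality, each diagonal entry of $\mb{R}$ is
\begin{displaymath}
t_y-\sum_l\frac{|s_l|^2}{d_l}\leq t_y-\frac{S^2}{t_x}=0.
\end{displaymath}
It follows that $\mb{R}=\mb{0}$ and that equality holds in Cauchy--Schwarz, so $d_l=t_x|s_l|/S=\sqrt{M/N}\,|s_l|$. This is (\ref{eq:opt}).

\subsection{Uniqueness of Atomic Decomposition}

Let $\mb{X}=\sum_k\alpha_k\mb{A}(\boldsymbol{\phi}_k)$ with distinct $\boldsymbol{\phi}_k$, $\alpha_k\neq0$ and $\sum_k|\alpha_k|=S$. By (\ref{eq:pair}), $\sum_k\alpha_kQ(\phi_{x,k})=\sum_k|\alpha_k|$. In view of (\ref{eq:cert}), for each $k$ there is an $l$ with $\phi_{x,k}=f_{x,l}$ and $\sign(\alpha_k)=\sign(s_l)$. Let $I_l$ be the set of indices $k$ belonging to $l$. The $l$-th row of $\mb{V}^\dagger\mb{X}$ then gives
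\begin{displaymath}
|s_l|\,\mb{a}_M(f_{y,l})=\sum_{k\in I_l}|\alpha_k|\,\mb{a}_M(\phi_{y,k}).
\end{displaymath}
Since $M\geq2$, the first two entries express $e^{j2\pi f_{y,l}}$ as a convex combination, with positive weights, of the points $e^{j2\pi\phi_{y,k}}$ on the unit circle. All these points must coincide with $e^{j2\pi f_{y,l}}$. Hence $I_l$ has a single element $k$, for which $\boldsymbol{\phi}_k=\mb{f}_l$ and $\alpha_k=s_l$. \QEDbox

\end{document}
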